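# When Is the Horizon of Sliding Window Attention Harmonic?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliding window attention (SWA) makes Transformers cheaper by letting a token read only the $W$ positions before it. The cramming horizon of an $\ell$-layer SWA model has been predicted to be $WH_\ell$, where $H_\ell=\sum_{k\le\ell}1/k$. The existing derivation assumes a noise model, and also assumes that the horizon is proportional to a Fisher information. We prove harmonic laws for the network itself, with neither assumption. We first determine the largest horizon exactly, for any windows, layer gains and decoding margin. We then consider pre-norm transformers with $\beta$-Lipschitz branches and a residual stream that grows at unit rate. With a random output head, their largest horizon is zero for $\beta<1$ and $(\mu_\beta+o(1))WH_\ell$ for $\beta\ge1$, where $\mu_\beta\ge\beta$ solves $\mu\ln(e\beta/\mu)=1$. The predicted constant is thus attained exactly at the critical value $\beta=1$. Finally, we obtain the order $WH_\ell$ for layers with random signs at square-root scaling.

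## 1 Introduction

The cost of attention in a Transformer (Vaswani et al., 2017) is quadratic in the sequence length. SWA makes it linear (Beltagy et al., 2020; Jiang et al., 2023), but distant information must then be relayed from layer to layer. The cramming task (Kuratov et al., 2025) measures how well this works, by asking which sentences a frozen model can produce from an optimized soft prompt.

Anonymous (2027) measured cramming horizons close to $WH_\ell$ and derived this formula from two assumptions. The first is that successive relays add i.i.d. errors, which are taken to be Gaussian for equality. The second is that the horizon is proportional to a sum of Fisher informations. Neither is deduced from the network, and the second concerns the very quantity to be computed. Some hypothesis is necessary, since the same paper builds a model that reaches $W\ell$. We replace both assumptions by conditions on the layers, and prove upper bounds over all prompts together with matching constructions.

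- Section 2 fixes the architecture, and Section 3 explains where the harmonic number comes from.
- Section 4 gives the exact largest horizon for every profile of layer gains.
- Section 5.1 contains our main result: a harmonic law for pre-norm transformers, with its sharp constant.
- Section 5.2 proves a harmonic bound under random signs, where the gains alone give only $O(W\sqrt\ell)$.

### 1.1 Related Work

**The cramming task.** Meyer et al. (2026) bound the number of accessible sentences by packing arguments at finite precision. Their bound on the length, for unrestricted prompts, is exponential in the hidden dimension and does not use locality. The closest work to ours is Anonymous (2027). We take from it the problem, the formula $WH_\ell$, and the idea of moving slots with stride $W$.

**Propagation through residual layers.** Expansions over paths appear in Lieb & Robinson (1972), Veit et al. (2016) and Abnar & Zuidema (2020). Xiao (2025) argues from an averaging model that residual connections limit the range of SWA to $O(W)$. Herasimchyk et al. (2026) study attention rollout with layer-dependent mixing, and Xiang (2026) uses a Lipschitz recursion to bound the influence of a prompt under full attention. These works concern influence, whereas we count the sentences that can be generated. The view of normalization as a brake on deep layers is developed by Karagodin et al. (2025).

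**Fronts and rough paths.** Our sharp lower bound uses the comparison method for monotone recursions (Weinberger, 1982). For random signs we adapt the discrete rough path argument of Davie (2008), which Bayer et al. (2022) applied to residual networks. We need a spatially weighted version whose constants do not depend on the window or the prompt length.

### 1.2 Notations

The vocabulary $\mathcal V$ has $q\ge3$ tokens. Norms are Euclidean unless stated otherwise. We write $H=H_\ell$, and $a_S=\prod_{k\in S}a_k$ for a set $S$ of layers. The letter $K\ge1$ denotes a constant that may change between lines and never depends on $W$, $\ell$ or the prompt length.

## 2 The Transformer Architecture

### 2.1 Sliding Window Layers

**Definition 1 (SWA layer).** Layer $k$, with window $W_k\ge1$, computes

$$\mathbf h_t^\sim=\mathbf h_t^{k-1}+\mathrm{Att}_k\big(N_k(\mathbf h_s^{k-1}):t-W_k\le s\le t\big),\qquad \mathbf h_t^k=\mathbf h_t^\sim+\mathrm{MLP}_k\big(N_k(\mathbf h_t^\sim)\big).$$

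Windows are truncated at the start of the input. Attention is a sum of heads $\sum_s\alpha_{ts}\mathbf V\mathbf u_s$ with softmax weights

$$\alpha_{ts}\propto\exp\big(\langle\mathbf Q\mathbf u_t,\mathbf R_{t-s}\mathbf K\mathbf u_s\rangle+r_{t-s}\big).$$

The $\mathbf R_j$ are orthogonal, which covers RoPE, and the $r_j$ are position biases. In an *unnormalized* model, $N_k$ is the identity. In a *pre-norm* model, it is the RMSNorm map $N_k(\mathbf h)=\mathbf h/\sqrt{\epsilon_k+\|\mathbf h\|^2}$, with scale factors absorbed in the weights. Outside Theorem 4 and its proof, $W_k=W$.

### 2.2 The Output Head

The logit of token $v$ at position $t$ is $\langle\mathbf w_v,N_{\ell+1}(\mathbf h_t^\ell)\rangle+b_v$. The head is *bounded* if every $\|\mathbf w_v\|\le1$. It is *Gaussian* if the $(\mathbf w_v,b_v)\in\mathbb R^{d+1}$ are i.i.d. standard Gaussian vectors, independent of the rest of the model.

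## 3 An Intuitive View of the Harmonic Number

A change in the prompt travels along paths. At each layer, a path either stays on the residual connection or jumps at most $W$ positions. Suppose that the residual stream has size $k$ at layer $k$. Normalization then multiplies a jump by $1/k$, so the paths have total weight $\prod_{k\le\ell}(1+1/k)=\ell+1$.

The final normalization divides by this same number. The weights therefore form a probability distribution, under which layer $k$ jumps with probability $1/(k+1)$. A typical path makes about $H_\ell$ jumps. In this account, the terms of the harmonic sum are indexed by layers, whereas Anonymous (2027) index them by windows.

## 4 Every Profile of Layer Gains Has an Exact Horizon

### 4.1 The Cramming Task

A prompt occupies positions $1-M,\dots,0$. Token $x_t$ occupies position $t$ and is predicted at position $t-1$. Prompt vectors and token embeddings lie in the unit ball.

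**Definition 2 (Cramming horizon).** Let $\gamma\ge0$. A sentence is *$\gamma$-accessible* if some prompt makes each of its tokens beat every competing logit by more than $\gamma$. Let $\mathrm{acc}_\gamma(c)$ be the proportion of such sentences in $\mathcal V^c$, which is nonincreasing in $c$. Set

$$C_\gamma=\max\{c\ge0:\mathrm{acc}_\gamma(c)\ge1/2\},\qquad C=C_0.$$

We fix $M$, as in the experiments of Anonymous (2027). All upper bounds hold for every $M$, and all constructions take $M>\sum_kW_k$. Remark 10 treats prompts of varying length.

### 4.2 The Exact Formula

**Definition 3 (Gains).** Fix any norm, and use it for the unit ball of inputs. Let $\Delta_t^k$ be the difference between the states of two runs of equal length. Layer $k$ has *gain* $a_k>0$ if, for all such runs,

$$\|\Delta_t^k-\Delta_t^{k-1}\|\le a_k\max_{t-W_k\le s\le t}\|\Delta_s^{k-1}\|.$$

The head has *sensitivity* $\Lambda>0$ if each difference of two logits changes by at most $\Lambda\|\Delta_t^\ell\|$.

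**Theorem 4 (Exact horizon).** *Define*

$$T(t)=\sum_{\substack{S\subseteq\{1,\dots,\ell\}\\ \sum_{k\in S}W_k\ge t}}a_S,\qquad c^*=\#\{t\in\mathbb Z_{\ge0}:\Lambda T(t)>\gamma\}.$$

*Every SWA transformer with these windows, gains and sensitivity satisfies $\mathrm{acc}_\gamma(c)\le q^{c^*-c}$ for $c\ge c^*$. In particular, $C_\gamma\le c^*$. For the norm $\|\cdot\|_\infty$, some such transformer makes every sentence of length $c^*$ $\gamma$-accessible.*

*Sketch of Proof.* The prompt can move the final state at position $t$ by at most $2T(t)$. Once this is too small to overturn the margin, each prefix has at most one continuation. For equality, we arrange that all paths to a position deliver the same vector. □

Appendix A gives the proof. At $\gamma=0$ with equal windows, $c^*=W\ell+1$. This is the limit of Anonymous (2027), with one more token because we count the prediction made at the last prompt position.

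### 4.3 Recovering the $WH_\ell$ Formula

Let $\xi$ be a sum of independent Bernoulli variables with means $a_k/(1+a_k)$. For equal windows,

$$T(t)=\mathbb P(W\xi\ge t)\prod_k(1+a_k).\tag{1}$$

Take $a_k=1/k$ and $\Lambda=1/(\ell+1)$, as in Section 3. Then $c^*-1$ is a quantile of $W\xi$. Averaging over the margin gives, at every depth,

$$\int_0^1c^*\,d\gamma=\sum_{t\ge0}\mathbb P(W\xi\ge t)=1+W(H_{\ell+1}-1).$$

## 5 Proving the Harmonic Law

The extremal model of Theorem 4 is unnormalized, and the bound improves on $W\ell+1$ only at a positive margin. We now treat pre-norm models at margin zero.

### 5.1 Linear Growth of the Residual Stream

**Definition 5 (Coherence).** Fix $\epsilon>0$ and $k_0\ge2$. A pre-norm transformer with $\epsilon_k=\epsilon$ is *$\beta$-coherent* if the following hold.

1. In each layer, the Lipschitz constants of Att and MLP on the unit ball sum to at most $\beta$. Inputs of Att are measured by $\max_s\|\mathbf u_s\|$.
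2. On every input, each vector passed to $N_k$ has norm at least $k-k_0$, for $1\le k\le\ell+1$.

The second condition holds, for example, if along some fixed direction every attention output is nonnegative and every MLP output is at least one. The parameter $\beta$ compares the sensitivity of a layer with the growth of the stream.

For $\beta\ge1$, let $\mu_\beta$ be the unique solution in $[\beta,e\beta)$ of $\mu\ln(e\beta/\mu)=1$. Thus $\mu_1=1$ and $\mu_2\approx4.31$.

**Theorem 6 (Sharp harmonic law).** *Fix $\beta,\epsilon,k_0,q$. Let $\ell\to\infty$, with $W$ and $M$ varying arbitrarily. For any sequence of $\beta$-coherent transformers with Gaussian heads and hidden dimension $d=\ell^{o(1)}$, with probability tending to one,*

$$C=0\quad\text{if }\beta<1,\qquad C\le(\mu_\beta+o(1))WH_\ell\quad\text{if }\beta\ge1.$$

*For every $\beta\ge1$ and $M>W\ell$, there are such transformers, with one attention head and $d=O(H_\ell^5)$, for which, with probability tending to one,*

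$$\boxed{C=(\mu_\beta+o(1))\,WH_\ell.}$$

*For $\beta=1$, they satisfy $C=W\big(H_\ell+O(\sqrt{H_\ell\ln H_\ell})\big)$.*

The upper bound has a version for all depths and dimensions, which also covers deterministic heads.

**Proposition 7 (Finite depth).** *Let $\beta\ge1$, $1<\lambda\le e$ and $0<\delta\le1$. With probability at least $1-\delta$, a $\beta$-coherent transformer with a Gaussian head satisfies*

$$C\le1+W\,\frac{(\beta\lambda-1)H_\ell+\ln(K\sqrt d/\delta)}{\ln\lambda},\qquad K=K(\beta,\epsilon,k_0).$$

*For every bounded head and $0<\gamma\le1$, the same bound holds for $C_\gamma$, with $1/\gamma$ in place of $\sqrt d/\delta$.*

*Sketch of Proof.* Coherence gives gains $\beta/k+O(k^{-2})$. A Gaussian head rarely has near ties, which replaces the margin. For the lower bound, normalization prevents us from adding up paths linearly. We instead place the whole sentence in one rotating vector. Its amplitude obeys a monotone scalar recursion, whose front advances at the speed allowed by the upper bound. □

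Both statements are proved in Appendix B.

### 5.2 Random Signs

When successive updates are uncorrelated, the natural size of the stream is $\sqrt k$. The gains are then $O(k^{-1/2})$, and their sum is of order $\sqrt\ell$. Cancellation between layers nevertheless restores the harmonic order, even though the prompt is chosen after the weights.

Fix the dimensions of a layer, a smooth activation such as GELU or SiLU, and constants $B,\kappa>0$. A *randomly signed transformer* is a pre-norm model with the following properties.

- Its weight entries are arbitrary numbers in $[-B,B]$.
- Its positional data $\mathbf R_j,r_j$ are unrestricted, but shared across layers.
- Its normalization uses $\epsilon_k=\kappa k$.
- The outputs of its $2\ell$ branches are multiplied by independent uniform signs.

By conditioning, this covers every initialization with independent, symmetric, bounded entries.

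**Theorem 8 (Harmonic order under random signs).** *There is a constant $K$, depending only on the layer dimensions, the activation, $B$ and $\kappa$, such that each of the following holds with probability at least $1-\delta$, for $0<\delta,\gamma\le1$:*

$$C\le KW(H_\ell+1/\delta)\quad\text{for a Gaussian head},$$

$$C_\gamma\le KW(H_\ell+1/\delta)+W\ln(1/\gamma)\quad\text{for a bounded head}.$$

*Conversely, there is an absolute constant $K_0$ with the following property. For fixed $q$, all large $\ell$ and all $W$, some randomly signed transformer with $d=2$, $B=\kappa=1$ and a bounded head has $C_\gamma\ge WH_\ell$ at $\gamma=\ell^{-K_0}$, with probability at least $1-1/H_\ell$.*

The order $WH_\ell$ is therefore optimal at this inverse-polynomial margin.

*Sketch of Proof.* Give position $t$ the weight $e^{t/W}$. In the resulting norm, layers $n$ to $2n$ have a joint Lipschitz constant whose logarithm has bounded second moment. There are $O(H_\ell)$ such groups. The converse reduces to inverting a Hankel operator. □

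Appendices C and D give the proofs.

## 6 Conclusion

The formula $WH_\ell$ can be proved without a noise model or a proportionality assumption. It is the asymptotically largest horizon of coherent pre-norm transformers at $\beta=1$. Below that value the horizon vanishes, and above it the constant is $\mu_\beta>1$.

These results describe the best model in a class, and a particular model can do worse. We have not tested coherence on trained networks. In Theorem 8, we do not determine the constant or cover a fixed $\epsilon_k$.

## A Proof of Theorem 4

### A.1 The Upper Bound

Let $T_k$ be defined as $T$, using only the first $k$ layers. It is nonincreasing in $t$, and

$$T_0(t)=\mathbf 1_{t\le0},\qquad T_k(t)=T_{k-1}(t)+a_kT_{k-1}(t-W_k).\tag{2}$$

For two runs that differ only in the prompt, induction on $k$ gives

$$\|\Delta_t^k\|\le2T_k(t).\tag{3}$$

Suppose that a prefix of length $t$ has two $\gamma$-accessible continuations. The difference of their logits exceeds $\gamma$ under one prompt and is below $-\gamma$ under another. Hence $2\gamma<2\Lambda T(t)$, so $t<c^*$. An accessible sentence is therefore determined by its first $c^*$ tokens. This bounds $\mathrm{acc}_\gamma$, and $q\ge3$ gives $C_\gamma\le c^*$.

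### A.2 Offset Heads

All our constructions use *offset heads*: $\mathbf Q=\mathbf K=0$, $r_{W_k}=r$, and all other position biases are zero. Their attention weights do not depend on the input, so their Lipschitz constant is at most $\|\mathbf V\|$. As $r\to\infty$, the output on a full window tends to $\mathbf V\mathbf u_{t-W_k}$.

We compute in this limit, with prompts extending infinitely to the left. Outputs at $t\ge0$ involve only positions at least $-\sum_kW_k$, so the prompt can be truncated to length $M$. Accessibility of all sentences of a given length is witnessed by finitely many strict inequalities. It therefore persists for all large finite $r$. If the model is random, Fatou's lemma gives a deterministic finite $r$ with an arbitrarily small loss in probability. There is no loss if the randomness takes finitely many values.

### A.3 The Construction

Assume $c=c^*\ge1$, and extend the target sentence with period $c$. Put

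$$\mathbf y_v=2\mathbf e_v-\mathbf 1\in\mathbb R^q,\qquad\mathbf z_t=[\mathbf y_{x_{t+1}},\dots,\mathbf y_{x_{t+c}}].$$

The cyclic shift $\mathbf\Pi$ of the $c$ slots satisfies $\mathbf\Pi\mathbf z_{t-1}=\mathbf z_t$. Take an unnormalized model with zero embeddings, zero MLPs, and an offset head with $\mathbf V=a_k\mathbf\Pi^{W_k}$ in layer $k$. Its gains are $a_k$. With the prompt $(\mathbf z_t)_{t\le0}$, equation (2) gives $\mathbf h_t^k=T_k(t)\mathbf z_t$.

Let the logit of $v$ be $\Lambda/2$ times coordinate $v$ of the first slot. This head has sensitivity $\Lambda$, and $x_{t+1}$ wins by $\Lambda T(t)>\gamma$ for $0\le t<c$. □

## B Proofs of Section 5.1

### B.1 Removing the Margin

Let $\eta(t)$ be the largest distance between the values of $N_{\ell+1}(\mathbf h_t^\ell)$ in two runs that differ only in the prompt.

**Lemma 9.** *For a bounded head, $\eta(t)\le\gamma$ implies $C_\gamma\le t$. For a Gaussian head, $\mathbb P(C>t)\le36\,\eta(t)\sqrt{d+1}$.*

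*Proof.* With a bounded head, a logit difference changes by at most $2\eta(t)$. As in Appendix A.1, this gives $\mathrm{acc}_\gamma(t+1)\le1/q$.

For a Gaussian head, fix a prefix of length $t$. Let $\mathbf u$ be its normalized final state under the zero prompt, and let $n$ count the tokens that win at position $t$ under some prompt. If $v\ne v'$ both do, their logit difference takes both signs within distance $\eta(t)$ of $\mathbf u$. Hence

$$|\langle\mathbf g,(\mathbf u,1)\rangle|\le\eta(t)\|\mathbf g\|,\qquad\mathbf g=(\mathbf w_v-\mathbf w_{v'},b_v-b_{v'}).$$

A coordinate of a uniform unit vector in $\mathbb R^D$ lies in $[-\eta,\eta]$ with probability at most $\eta\sqrt D$. Indeed, its density is at most $\sqrt{D/(2\pi)}$ for $D\ge3$, and $\frac2\pi\arcsin\eta\le\eta$ handles $D=2$. Since $\|(\mathbf u,1)\|\ge1$, the displayed event has probability at most $p=\eta(t)\sqrt{d+1}$. Thus $\mathbb E[n(n-1)]\le q^2p$.

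Let $Z$ be the average of $(n-1)_+/q$ over all prefixes. Jensen's inequality gives $\mathbb EZ^2\le p$, and $\mathrm{acc}_0(t+1)\le1/q+Z$. So $C>t$ forces $Z\ge1/6$, which has probability at most $36p$. □

### B.2 The Upper Bounds

Put $n_k=\max(\sqrt\epsilon,k-k_0)$. If $\mathbf h$ is passed to $N_k$, then $(\mathbf h,\sqrt\epsilon)$ has norm at least $n_k$. Projection onto the ball of radius $n_k$ is nonexpansive, so $N_k$ is $1/n_k$-Lipschitz on such vectors. Composing the two sublayers shows that layer $k$ has gain

$$a_k=\beta/n_k+\beta^2/n_k^2=\beta/k+O(k^{-2}).$$

For $1\le\lambda\le e$, we have $T(t)\le\lambda^{-t/W}\prod_k(1+\lambda a_k)$. By (3),

$$\eta(t)\le\frac{2T(t)}{n_{\ell+1}}\le K\exp\Big((\beta\lambda-1)H-\frac tW\ln\lambda\Big).\tag{4}$$

Lemma 9 now gives Proposition 7.

For Theorem 6, take $\delta=1/H$, so that $L=\ln(K\sqrt d/\delta)=o(H)$.

- If $\beta<1$, use (4) with $\lambda=1$ and $t=0$. Then $\mathbb P(C>0)\le K\ell^{\beta-1}\sqrt d\to0$.
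- If $\beta>1$, take $\lambda=\mu_\beta/\beta$, for which $(\beta\lambda-1)/\ln\lambda=\mu_\beta$.
- If $\beta=1$, take $\lambda=1+\sqrt{L/H}$. Since $\ln\lambda\ge(\lambda-1)/\lambda$,

$$C\le1+W(\sqrt H+\sqrt L)^2.\tag{5}$$

**Remark 10 (Varying prompt lengths).** Suppose that $\beta\ge1$ and that branch outputs are bounded by a constant. These upper bounds then also hold when each sentence may choose its prompt length, with $K$ depending on that constant. Indeed, any two prompts satisfy $\|\Delta_t^k\|\le KT_k(t-W)$ for $t\ge0$. For $t\le W$, states have norm $O(k+1)$, while $T_k(t-W)=\prod_{j\le k}(1+a_j)\ge(k+1)/K$. For $t>W$, both windows are full and the induction in (3) applies. Only the constant in (4) changes.

### B.3 A Scalar Front

Let $\nu_k=\sqrt{\epsilon+(k-1)^2}$. For $j\in\mathbb Z$, define

$$s_j^0=\mathbf 1_{j\le0},\qquad s_j^k=s_j^{k-1}+\frac{\beta s_{j-1}^{k-1}}{\sqrt{\nu_k^2+(s_{j-1}^{k-1})^2}}.\tag{6}$$

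**Lemma 11.** *If $\beta=1$, set $j^*=\lfloor H-2\sqrt H\rfloor$. If $\beta>1$, fix $\mu<\mu_\beta$ and set $j^*=\lfloor\mu H\rfloor$. For all large $\ell$, we have $s_j^\ell\ge\ell/(KH)$ whenever $j\le j^*$.*

*Proof.* The recursion preserves order, and $s_j^k$ is nondecreasing in $k$.

**Comparison.** Suppose that $s_j^n\ge\rho$ for $j\le j_0$, and that

$$\rho\prod_{n<p\le k}(1+\beta/\nu_p)\le\theta\nu_{k+1}\qquad(n\le k<n').\tag{7}$$

Restart (6) at layer $n$ from $\rho\mathbf 1_{j\le j_0}$. This solution lies below $s$, and at layer $k$ it is at most the left side of (7). It therefore dominates the linear recursion with coefficients $\alpha_k=\beta/((1+\theta)\nu_k)$. Consequently,

$$s_j^{n'}\ge\rho\sum_{S\subseteq(n,n'],\ |S|\ge i}\alpha_S\qquad(j\le j_0+i).\tag{8}$$

**The case $\beta=1$.** Take $n=j_0=0$, $n'=\ell$ and $\rho=1/H$. Since $1/\nu_k=1/k+O(k^{-2})$, condition (7) holds with $\theta=K/H$. Then $\sum\alpha_k=H+O(1)$ and $\sum\alpha_k^2=O(1)$.

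Apply (1) with gains $\alpha_k$. The product is at least $\ell/K$, and $\xi$ has mean and variance $H+O(1)$. Chebyshev's inequality gives $\mathbb P(\xi\ge j^*)\ge1/2$ for large $\ell$. Now (8) proves the claim.

**The case $\beta>1$.** Choose $\mu'$ strictly between $\max(\mu,\beta)$ and $\mu_\beta$, so that $\mu'\ln(e\beta/\mu')>1$. For an integer $L$, let $i=\lceil\mu'\ln L\rceil$. Stirling's formula gives

$$(\beta\ln L)^i/i!=L^{\mu'\ln(e\beta/\mu')+o(1)}.$$

We can thus fix $L$ and $\theta>0$ with $(\beta\ln L/(1+\theta))^i/i!>L$. As $n\to\infty$, the sum of $\alpha_S$ over the $i$-element subsets of $(n,Ln]$ tends to the left side of this inequality. Also, $\prod_{n<k\le Ln}(1+\beta/\nu_k)\to L^\beta$.

Choose $n_0$ so that, for $n\ge n_0$, this sum is at least $L$ and this product is at most $2L^\beta$. Let $\tau=\min(1/n_0,\theta/(2L^\beta))$. Then (7) holds with $\rho=\tau n$ and $n'=Ln$. By (8),

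$$s_j^n\ge\tau n\ \text{ for }j\le j_0\quad\Longrightarrow\quad s_j^{Ln}\ge\tau Ln\ \text{ for }j\le j_0+i.$$

The premise holds for $n=n_0$ and $j_0=0$. Iterating $\lfloor\log_L(\ell/n_0)\rfloor$ times gives $s_j^\ell\ge\tau\ell/L$ for $j\le\mu'\ln\ell-O(1)$, which suffices. □

### B.4 The Construction

**The model.** Let $J=\lceil\mu_\beta H\rceil+1$ and $m=qJ+\lceil H^4\rceil$. The state has one coordinate $\mathbf e_0$ and $J$ slots of dimension $m$, so $d=O(H^5)$. Embeddings are zero, and every MLP is the constant $\mathbf e_0$. Each layer has an offset head whose value matrix annihilates $\mathbf e_0$ and acts on the slots as $\beta\mathbf\Pi$, with $\mathbf\Pi$ the cyclic shift.

Every vector passed to $N_k$ has $\mathbf e_0$-coordinate at least $k-2$. The model is therefore $\beta$-coherent for every position bias $r$.

**The token codes.** Write $\mathbf w_v^0,\dots,\mathbf w_v^{J-1}$ for the slots of the Gaussian vector $\mathbf w_v$. Project $\mathbf w_v^0$ onto the orthogonal complement of the other $qJ-1$ vectors $\mathbf w_{v'}^i$, and normalize the result to obtain $\mathbf y_v$. Then $\langle\mathbf w_v^0,\mathbf y_v\rangle^2$ is chi-squared with at least $H^4$ degrees of freedom. With probability tending to one, all tokens $v$ satisfy

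$$\langle\mathbf w_v^0,\mathbf y_v\rangle\ge H^2/2,\qquad|b_v|+|\langle\mathbf w_v,\mathbf e_0\rangle|\le H^{1/4}.\tag{9}$$

**The prompt.** Given a sentence of length $j^*W$, pad it to length $JW$ and extend it periodically. Define the unit vectors

$$\mathbf z_t=J^{-1/2}[\mathbf y_{x_{t+1}},\mathbf y_{x_{t+1+W}},\dots,\mathbf y_{x_{t+1+(J-1)W}}],$$

and use $(\mathbf z_t)_{t\le0}$ as the prompt. Since $\mathbf\Pi\mathbf z_{t-W}=\mathbf z_t$, induction gives

$$\mathbf h_t^k=k\mathbf e_0+s^k_{\lceil t/W\rceil}\mathbf z_t.$$

**The logits.** By (6), $s_j^\ell\le1+\beta\ell$. The final normalization thus divides by a number between $\ell$ and $K\ell$. By the choice of codes, $\langle\mathbf w_v,\mathbf z_t\rangle=0$ unless $v=x_{t+1}$. So (9) bounds every wrong logit by $H^{1/4}$. For $0\le t<j^*W$, Lemma 11 shows that the correct logit is at least

$$\frac1{KH}\cdot\frac{H^2}{2\sqrt J}-H^{1/4}.$$

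The first term has order $\sqrt H$, so the correct token wins for large $\ell$. Hence $C\ge j^*W$ with probability tending to one.

For $\beta>1$, let $\mu$ tend to $\mu_\beta$ sufficiently slowly. For $\beta=1$, combine this bound with (5), where now $L=O(\ln H)$. Appendix A.2 supplies a finite position bias, which completes the proof of Theorem 6. □

## C Proof of the Upper Bounds in Theorem 8

The prompt has no effect beyond position $W\ell$, so we work on positions $1-M,\dots,W\ell$. On sequences of states, use the norms

$$\|\mathbf x\|=\max_t\|\mathbf x_t\|,\qquad\|\mathbf v\|_*=\max_te^{t/W}\|\mathbf v_t\|.$$

For $m=2,4,8,\dots$, group the layers $m/2\le k<m$. This group has $m$ sublayers, after padding the last group with zero branches. We bound its Lipschitz constant in $\|\cdot\|_*$.

### C.1 Separating the Weights from the Input

Let $f(\theta;\mathbf u)_t=\mathrm{Att}_\theta(\mathbf u)_t+\mathrm{MLP}_\theta(\mathbf u_t)$, where $\theta$ lists the weights. Each branch has this form, with the unused weights set to zero. Put $N(\mathbf y)=\mathbf y/\sqrt{\kappa+\|\mathbf y\|^2}$, acting at each position. In the variable $\mathbf x=\mathbf h/\sqrt m$, sublayer $i$ of the group is

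$$\mathbf x\mapsto\mathbf x+m^{-1/2}\sigma_i\,g(\vartheta_i;\mathbf x),\qquad g(\theta,\lambda;\mathbf x)=f(\theta;N(\lambda\mathbf x)).$$

Here $\sigma_i$ is its sign, $k$ is its layer, and $\vartheta_i=(\theta_i,\sqrt{m/k})$. These parameters lie in a fixed compact set $\Theta$, on which $1\le\lambda\le2$.

We claim that every mixed derivative of $g$ in $(\vartheta,\mathbf x)$ is bounded in the norm $\|\cdot\|$, for $\vartheta$ in a compact subset of $\{\lambda>0\}$. The bound is uniform in $\mathbf x$, $W$, $M$, $\ell$ and the positional data.

First, $\|D^jN(\mathbf y)\|\le K_j(1+\|\mathbf y\|)^{-j}$, which proves the claim for $N(\lambda\mathbf x)$. Second, the MLP is smooth and is evaluated on a compact set. Third, a head equals

$$\frac{\sum_s\pi_{ts}\exp\langle\mathbf Q\mathbf u_t,\mathbf R_{t-s}\mathbf K\mathbf u_s\rangle\,\mathbf V\mathbf u_s}{\sum_s\pi_{ts}\exp\langle\mathbf Q\mathbf u_t,\mathbf R_{t-s}\mathbf K\mathbf u_s\rangle},$$

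where $\pi_{ts}\propto e^{r_{t-s}}$ is a fixed probability vector. The numerator and denominator are convex combinations of functions with uniformly bounded derivatives, and the denominator is bounded below. This proves the claim.

The output at position $t$ depends only on $[t-W,t]$, where the weight $e^{s/W}$ varies by a factor of at most $e$. Hence

$$\|D_{\mathbf x}^jg[\mathbf v,\mathbf y_2,\dots,\mathbf y_j]\|_*\le K_j\|\mathbf v\|_*\|\mathbf y_2\|\cdots\|\mathbf y_j\|,\tag{10}$$

and the same holds after differentiating in $\vartheta$.

Give pairs $\mathbf z=(\mathbf x,\mathbf v)$ the norm $\max(\|\mathbf x\|,\|\mathbf v\|_*)$, and define the tangent field

$$G(\vartheta;\mathbf z)=\big(g(\vartheta;\mathbf x),D_{\mathbf x}g(\vartheta;\mathbf x)\mathbf v\big).$$

Let $\|\cdot\|_{C^j}$ be the largest supremum of the derivatives of order at most $j$ on the convex set $\Omega=\{\|\mathbf v\|_*\le2\}$. By (10), every $\vartheta$-derivative of $G$ has bounded $C^2$ norm.

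Multiply $G$ by a smooth cutoff in $\vartheta$ that equals one on $\Theta$ and has compact support in $\{\lambda>0\}$. Expand the product in a real Fourier series on a cube containing that support. Integration by parts shows that the coefficients decay in $C^2$ faster than any power of the frequency. Thus, on $\Theta$,

$$G(\vartheta;\cdot)=\sum_n c_n(\vartheta)U_n,\qquad|c_n|\le1,\qquad\sum_n\|U_n\|_{C^2}\le K.\tag{11}$$

### C.2 Cancellation over All Inputs

Put $F_i=m^{-1/2}\sigma_iG(\vartheta_i;\cdot)$. For a dyadic interval $I\subseteq\{1,\dots,m\}$, let $|I|$ be its cardinality divided by $m$, and set

$$A_I=\sum_{i\in I}F_i,\qquad B_I=\sum_{i<j\text{ in }I}DF_j\,F_i.$$

Insert (11). The coefficient of $U_n$ in $A_I$ is linear in the signs, with $L^2$ norm at most $|I|^{1/2}$. The coefficient of $DU_{n'}U_n$ in $B_I$ is quadratic, with $L^2$ norm at most $|I|$.

Hypercontractivity states that a polynomial of degree at most two in independent uniform signs has $L^{12}$ norm at most $11$ times its $L^2$ norm (O'Donnell, 2014, Theorem 9.21). Minkowski's inequality therefore gives

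$$\mathbb E\|A_I\|_{C^2}^{12}+\mathbb E\|B_I\|_{C^1}^{6}\le K|I|^6.$$

Let $Z\ge1$ be the least number such that, for all dyadic $I$,

$$\|A_I\|_{C^2}\le\omega_I,\qquad\|B_I\|_{C^1}\le\omega_I^2,\qquad\text{where }\omega_I=Z|I|^{2/5}.$$

Summing over the intervals yields

$$\mathbb EZ^{12}\le1+K\sum_{j\ge0}2^j\,2^{-6j}\,2^{24j/5}\le K.\tag{12}$$

### C.3 Composition across Layers

Let $\Phi_I$ be the composition of the maps $\mathrm{id}+F_i$, for $i\in I$ in order. Set $R_I=\Phi_I-\mathrm{id}-A_I-B_I$.

**Lemma 12.** *If $\omega_I\le1/25$ and $\|\mathbf v\|_*\le2-7\omega_I$, then $\|R_I(\mathbf z)\|\le25\omega_I^3$. In particular, $\|\Phi_I(\mathbf z)-\mathbf z\|\le2\omega_I$.*

*Proof.* The second claim follows from the first, since $\omega_I+\omega_I^2+25\omega_I^3\le2\omega_I$. We prove the first by induction, starting from $R_I=0$ for a single sublayer.

Denote the two halves of $I$ by $-$ and $+$. Put $\omega=2^{-2/5}\omega_I$ and $\mathbf z'=\Phi_-(\mathbf z)$. By induction, $\|\mathbf z'-\mathbf z\|\le2\omega$. Since $7\cdot2^{2/5}>9$, the point $\mathbf z'$ satisfies the hypothesis for the second half. The identities $A_I=A_-+A_+$ and $B_I=B_-+B_++DA_+A_-$ give

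$$\begin{aligned}R_I(\mathbf z)={}&R_-(\mathbf z)+R_+(\mathbf z')\\&+A_+(\mathbf z')-A_+(\mathbf z)-DA_+(\mathbf z)(\mathbf z'-\mathbf z)\\&+DA_+(\mathbf z)\big(B_-(\mathbf z)+R_-(\mathbf z)\big)\\&+B_+(\mathbf z')-B_+(\mathbf z).\end{aligned}$$

The first line has norm at most $50\omega^3$, and each other line has norm at most $2\omega^3$. Finally, $56\omega^3\le25\cdot2^{6/5}\omega^3=25\omega_I^3$. □

The second component of $\Phi_I$ is the Jacobian of the sublayers in $I$, applied to $\mathbf v$. Taking $\|\mathbf v\|_*\le1$ in Lemma 12 shows that their composition is $2$-Lipschitz in $\|\cdot\|_*$ whenever $\omega_I\le1/25$. A single sublayer is always $K$-Lipschitz, by (10).

Halve the group repeatedly, until either $\omega_I\le1/25$ or the intervals are single sublayers. This leaves at most $2(25Z)^{5/2}$ intervals. The group is therefore $e^X$-Lipschitz with $X=KZ^{5/2}$, and $\mathbb EX^2\le K$ by (12). Rescaling $\mathbf x$ to $\mathbf h$ does not change this Lipschitz constant.

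There are at most $2H$ groups, and their signs are independent. By Chebyshev's inequality, with probability at least $1-\delta/2$, the variables $X$ sum to at most $K(H+\sqrt{H/\delta})$. Two runs that differ only in the prompt satisfy $\|\Delta^0\|_*\le2$, and $N_{\ell+1}$ is $\kappa^{-1/2}$-Lipschitz. Hence, for all $t\ge0$,

$$\eta(t)\le\exp\big(K(H+1/\delta)-t/W\big).$$

Lemma 9 gives both upper bounds. □

## D Proof of the Lower Bound in Theorem 8

Take $d=2$, zero embeddings, zero MLPs, and offset heads with $\mathbf V=\mathbf I$. Let the $\mathbf w_v$ be equally spaced on the unit circle, with $b_v=0$. In the limit of Appendix A.2,

$$\mathbf h_t^k=\mathbf h_t^{k-1}+\sigma_k\frac{\mathbf h_{t-W}^{k-1}}{\sqrt{k+\|\mathbf h_{t-W}^{k-1}\|^2}}.\tag{13}$$

Let $z$ stand for a shift by $W$ positions. The linearization at zero is described by the polynomials

$$P_{j,k}(z)=\prod_{j<i\le k}(1+\sigma_iz/\sqrt i),\qquad P=P_{0,\ell}=\sum_ip_iz^i.$$

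Kolmogorov's maximal inequality gives $\max_k|\sum_{i\le k}\sigma_i/\sqrt i|\le H$ with probability at least $1-1/H$. Assume this event. Since $\ln|1+\zeta|\le\operatorname{Re}\zeta+|\zeta|^2/2$,

$$|P_{j,k}(z)|\le\exp\big((2|z|+|z|^2/2)H\big).\tag{14}$$

Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients. Cauchy's estimate on $|z|=2$ gives $\|P_{j,k}\|_1\le\Gamma:=2e^{6H}$.

### D.1 Inverting the Linear Model

Let $n=\lceil H\rceil\le2H$, and let $\mathbf A=(p_{j+i})_{0\le j\le n,\ 0\le i\le\ell}$.

**Lemma 13.** *For large $\ell$, the set $\mathbf A[-1,1]^{\ell+1}$ contains $[-e^{-KH},e^{-KH}]^{n+1}$, with $K$ absolute.*

*Proof.* By comparing support functions, it suffices to show that $\|\mathbf A^\top\mathbf u\|_1\ge e^{-KH}$ whenever $\|\mathbf u\|_1=1$. Set $Q(z)=\sum_ju_jz^{n-j}$ and $F=PQ=\sum_jf_jz^j$. Then $(\mathbf A^\top\mathbf u)_i=f_{n+i}$.

Interpolate $Q$ at the imaginary points $z_j=10\mathrm i(1+j/n)$, for $0\le j\le n$. Lagrange's formula gives

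$$1=\|Q\|_1\le\max_j|Q(z_j)|\sum_{j=0}^n\frac{21^n}{(10/n)^nj!(n-j)!}\le e^{3n}\max_j|Q(z_j)|.$$

At each of these points, for all signs,

$$|P(z_j)|^2\ge\prod_{k\le\ell}(1+100/k)\ge\ell^{100}/100!.$$

Since $|z_j|\le20$, it follows that $\sum_j|f_j|20^j\ge e^{44H}/K$.

We now bound the two ends of this sum, using (14) and Cauchy's estimate. On $|z|=1$, we get $|f_j|\le e^{3H}$, so the terms with $j<n$ contribute at most $e^{9H}$. On $|z|=40$, we get $|f_j|\le e^{880H}40^{n-j}$. So the terms with $j>K_1H$ contribute at most one, for an absolute constant $K_1$.

For large $\ell$, the terms with $n\le j\le K_1H$ therefore contribute at least one. One of them has $|f_j|\ge20^{-K_1H}/2$. □

### D.2 Returning to the Normalized Model

Fix a coordinate and a position $s\in(-W,0]$. In the linear model, $\mathbf A$ maps the prompt entries at positions $s-iW$ to the outputs at positions $s+jW$. Apply Lemma 13 to each coordinate and each $s$. For every sentence of length $nW$, we obtain a prompt in the unit ball whose linear output is $\rho\mathbf w_{x_{t+1}}$ for $0\le t<nW$, where $\rho=e^{-KH}/\sqrt2$.

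Let $g=1-\cos(2\pi/q)$, and multiply this prompt by

$$\tau=\sqrt{\rho g/(32\ell\Gamma^4)}.$$

The update in (13) differs from its linearization by at most $\|\mathbf h_{t-W}^{k-1}\|^3$. The later linear layers amplify each such error by at most $\Gamma$. By induction, all states have norm at most $2\Gamma\tau$ and differ from their linear counterparts by at most

$$\ell\Gamma(2\Gamma\tau)^3=\tau\rho g/4\le\Gamma\tau.$$

Before the final normalization, the correct token therefore wins by at least $\tau\rho g/2$. That normalization divides by at most $\sqrt{\ell+2}$. For fixed $q$ and large $\ell$, the resulting margin exceeds $\ell^{-K_0}$, with $K_0$ absolute. Hence $C_{\ell^{-K_0}}\ge nW\ge WH_\ell$. □
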